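\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,tikz}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{standingassumption}{Standing Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\st}{\text{s.t.}}
\newcommand{\Foc}{F_{\mathrm{oc}}}
\newcommand{\Fpc}{F_{\mathrm{pc}}}
\newcommand{\Fp}{F_{\mathrm{p}}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title[Coupling Constraints in Mixed-Integer and Nonlinear Bilevel Optimization]
{On Coupling Constraints in Pessimistic\\
Mixed-Integer and Nonlinear Bilevel Optimization}
\author{Claude}
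\date{Autonomous unpublished manuscript}

\begin{abstract}
  Optimistic and pessimistic linear bilevel problems, with or without
  coupling constraints, are known to be equivalent in terms of their
  global solutions. We determine what remains of this equivalence
  beyond the linear case, where the underlying penalty argument fails.
  For bounded mixed-integer linear problems, we remove coupling
  constraints and tie-breaking in polynomial time without adding a
  leader variable or changing the value of any feasible decision.
  For bounded polynomial problems, we remove all constraints of both
  players: every such problem is equivalent, in polynomial time, to a
  pessimistic problem over two unit cubes with a lower-level objective
  of degree at most five. Neither result needs convexity, a constraint
  qualification, or the existence of a solution.
  For smooth problems, the equivalence breaks down in exactly one
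  place. An optimistic reformulation without coupling constraints
  always exists, but no Borel measurable rule produces a bounded
  pessimistic one, even if the follower solves a univariate convex
  problem.
\end{abstract}

\keywords{Bilevel optimization, Pessimistic bilevel optimization,
  Coupling constraints, Mixed-integer optimization, Polynomial
  optimization}
\subjclass[2020]{90C11, 90C23, 91A65}

\maketitle

\section{Introduction}

In a bilevel problem, a leader takes a decision to which a follower
responds by solving an optimization problem of his own; see
\cite{Dempe} for an introduction. Two modeling choices have to be made
before such a problem is well defined. If the follower has several
optimal responses, the leader may count on the best one for her or
guard against the worst one, which gives the optimistic and the
pessimistic model. Moreover, she may or may not have coupling
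constraints, i.e., constraints that involve the follower's response.
This results in four models, and it is a basic question whether they
are really different.

For linear problems in continuous variables, they are not. Building on
a reformulation by Zeng~\cite{Zeng}, Henke, Lefebvre, Schmidt, and
Thürauf~\cite{HLST1,HLST2} transform these models into each other in
polynomial time while preserving the global solutions. The central step
is an exact penalization; see \cite{SC1} for a boundedness assumption
that it requires. Later work treats several levels~\cite{SC2}, several
followers~\cite{ASS}, and the differences that appear if the dimension
of the follower's problem is fixed~\cite{BD}.

Less is known for integer or nonlinear followers. Zeng's step from the
pessimistic to the optimistic model does not need linearity. For convex
followers, this step and related reformulations are studied in
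\cite{LSS,PS,SZ}, and nonconvex pessimistic problems are approximated
by semi-infinite ones in~\cite{WTKR}. The penalization, however, fails
as soon as the follower's response can jump. Feasible sets then need
not be closed, and infima need not be attained~\cite{KQR}. The sets and
functions that mixed-integer linear and polynomial bilevel problems can
express are described in \cite{BRS} and \cite{BLPV}, respectively. To
derive a reformulation from these results, one first needs an explicit
description of the given problem's feasible set or objective function,
which can be exponentially large. We are not aware of a polynomial-time
reformulation of either class as pessimistic problems without coupling
constraints.

In this paper, we show that such reformulations exist for both classes
and that they do not exist for smooth problems. All variables are
assumed to be bounded.
\begin{enumerate}
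\item For mixed-integer linear data, the four models are equivalent in
  a pointwise sense. One can construct in polynomial time a follower
  who reports the exact optimistic or pessimistic value of every
  decision of the leader, or its infeasibility
  (Theorem~\ref{thm:milp}).
\item For polynomial data, each of the four models can be reformulated
  in polynomial time as a pessimistic problem in which neither player
  has any constraint except for variable bounds
  (Theorem~\ref{thm:poly}).
\item For arbitrary continuous data, three of the models are still
  equivalent (Theorem~\ref{thm:general}). The pessimistic model without
  coupling constraints is strictly weaker, and this already shows on
  smooth problems with a convex follower (Theorem~\ref{thm:smooth}).
\end{enumerate}
Thus, the belief that coupling constraints make pessimistic problems
harder, which is refuted in~\cite{HLST2} for linear problems, is wrong
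for all polynomial problems but correct for smooth ones.

Several ideas in the proofs come from elsewhere. The first result uses
the decomposition of Frank and Tardos~\cite{FT}, which we let the
follower carry out on the leader's decision. Replacing a real input by
a rational one with the same sign pattern is also the idea behind the
transfer theorems in~\cite{FK}. The second result combines effective
{\L}ojasiewicz inequalities~\cite{Solerno} with repeated squaring.
Schaefer and \v{S}tefankovi\v{c}~\cite{SS} use this combination to
obtain normal forms that preserve the truth of quantified sentences,
whereas we have to preserve infima and non-closed solution sets. Exact
penalties based on {\L}ojasiewicz inequalities are classic for closed
feasible sets; see, e.g., \cite{LPRW}. The third result rests on a
theorem of Hurewicz~\cite{Kechris}.

\section{Problem Statement}

The leader chooses $x \in X := \{x \in [0,1]^{n_x} : h(x) \ge 0\}$, and
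$S(x)$ denotes the set of globally optimal solutions to the follower's
problem
\begin{equation*}
  \min_y \quad f(x,y) \quad \st \quad
  y \in Y(x) := \{y \in [0,1]^{n_y} : g(x,y) \ge 0\}.
\end{equation*}
Let $F$ be the leader's objective function and let $G(x,y) \ge 0$ be
her $m$~coupling constraints. The optimistic problem reads
\begin{equation}
  \label{eq:opt}
  \inf_{x \in X} \quad \Foc(x) :=
  \min_y \{F(x,y) : y \in S(x),\ G(x,y) \ge 0\},
\end{equation}
where $\min \emptyset = +\infty$. The pessimistic problem is given by
\begin{equation}
  \label{eq:pess}
  \begin{aligned}
    \inf_{x \in X} \quad & \Fpc(x) := \max_y \{F(x,y) : y \in S(x)\}\\
    \st \quad & S(x) \neq \emptyset, \quad
    G(x,y) \ge 0 \ \text{ for all } y \in S(x),
  \end{aligned}
\end{equation}
and we set $\Fpc(x) = +\infty$ if $x$ violates these constraints. We
write $F_\bullet$ for $\Foc$ or $\Fpc$ in statements that cover both
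problems. The models without coupling constraints are those with $m=0$.

A problem is called \emph{polynomial} if $F,G,f,g,h$ are rational
polynomials, given as lists of monomials. This includes binary
variables, via $y_i(y_i-1) \ge 0$, and hence bounded integer variables.
A problem is called \emph{mixed-integer linear} if all functions are
rational and affine, apart from such integrality constraints. In
particular, the follower's constraints may depend on continuous
variables of the leader.

\begin{standingassumption}
  \begin{enumerate}
  \item[(i)] All functions are continuous and $X$ is non-empty.
  \item[(ii)] All variables, including those of a reformulation, have
    explicit finite bounds. Hence, they can be scaled to $[0,1]$.
  \item[(iii)] In the problem to be reformulated, $F$ maps the unit
    cube to $[0,1]$.
  \end{enumerate}
\end{standingassumption}

The third assumption is only a normalization. For polynomial problems,
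it is achieved by an affine scaling based on the sum of the absolute
values of the coefficients of~$F$.

As in~\cite{HLST2}, solutions are points in the leader's space. We call
a problem without coupling constraints an \emph{equivalent
  reformulation} of \eqref{eq:opt} or \eqref{eq:pess} if its leader
variables include~$x$ and if the following holds.
\begin{enumerate}
\item[(a)] Its follower's problem is feasible for every decision of its
  leader.
\item[(b)] If the given problem is feasible, both problems have the
  same infimum, and their possibly empty sets $\mathcal{S}$ and
  $\mathcal{S}'$ of globally optimal solutions satisfy
  $\mathcal{S} = \proj_x(\mathcal{S}')$.
\item[(c)] If the given problem is infeasible, the new infimum is at
  least~$2$.
\end{enumerate}
Condition~(a) prevents us from hiding constraints in the requirement
$S(x) \neq \emptyset$. The next example shows that penalizing the
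violation of the coupling constraints does not give such a
reformulation.

\begin{example}
  The follower maximizes $y_2$ over $y \in \{0,1\} \times [0,1]$
  subject to $y_1 \le 1-x$, $y_2 \le 1-x$, and $y_2 \le x + y_1$. His
  unique response is $(1,1)$ for $x=0$ and $(0,\min\{x,1-x\})$ for
  $x>0$. The leader minimizes $x \in [0,1]$ subject to $y_2 \le 0$.
  Only $x=1$ is feasible, so the optimal value is~$1$. However,
  $x + \psi(y_2)$ has infimum~$0$ for every penalty function
  $\psi \ge 0$ with $\psi(s) \to 0$ for $s \to 0$.
\end{example}

\section{Equivalent Reformulations without Coupling Constraints}

Figure~\ref{fig:overview} gives an overview of our results. The
horizontal arc is elementary and is treated first. The two subsections
after that establish the vertical arc for mixed-integer linear and for
polynomial problems.

\begin{figure}[ht]
  \centering
  \begin{tikzpicture}[box/.style={draw,rounded corners,align=center,
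      minimum height=1cm}]
    \node[box] (A) at (0,0)
    {Optimistic or pessimistic\\with coupling constraints};
    \node[box] (B) at (7.4,0)
    {Optimistic without\\coupling constraints};
    \node[box] (C) at (0,-3)
    {Pessimistic without\\coupling constraints};
    \draw[->,thick] (A) -- node[above]{continuous data}
    node[below]{Theorem~\ref{thm:general}} (B);
    \draw[->,thick] (A) -- node[right,align=left]
    {mixed-integer linear data: Theorem~\ref{thm:milp}\\
      polynomial data: Theorem~\ref{thm:poly}\\
      smooth data: impossible by Theorem~\ref{thm:smooth}} (C);
  \end{tikzpicture}
  \caption{Reformulations beyond the linear case}
  \label{fig:overview}
\end{figure}

\subsection{From General to Optimistic Bilevel Optimization without
  Coupling Constraints}

We first bring both problems into a common form. Following
Zeng~\cite{Zeng}, we let the leader choose a feasible point~$\bar y$ of
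the follower. She also chooses a bound~$\tau$ on her objective value.
We write $w = (x,\bar y,\tau) \in [0,1]^n$.

\begin{lemma}
  \label{lem:normal}
  For each of Problems~\eqref{eq:opt} and~\eqref{eq:pess}, there is a
  continuous function $Q \ge 0$ so that
  \begin{equation*}
    Z := \{w \in [0,1]^n : Q(w,t,v) > 0 \text{ for all }
    t \in (0,1],\ v \in [0,1]^{n_v}\}
  \end{equation*}
  satisfies
  $\proj_{x,\tau}(Z) = \{(x,\tau) \in X \times [0,1] :
  F_\bullet(x) \le \tau\}$.
  If the problem is polynomial, then $Q$ can be chosen as an integer
  polynomial of degree at most four and can be computed in polynomial
  time.
\end{lemma}

\begin{proof}
  All maxima below range over all components of their arguments. In the
  pessimistic case, let
  \begin{align*}
    r(w) &:= \max\{0, -h(x), -g(x,\bar y)\},\\
    r'(w,t,y) &:= \max\bigl\{-g(x,y),\ f(x,y) - f(x,\bar y),\
    t - \max\{F(x,y)-\tau, -G(x,y)\}\bigr\}.
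  \end{align*}
  In the optimistic case, let
  \begin{align*}
    r(w) &:= \max\{0, -h(x), -g(x,\bar y), -G(x,\bar y),
    F(x,\bar y) - \tau\},\\
    r'(w,t,y) &:= \max\{-g(x,y),\ t + f(x,y) - f(x,\bar y)\}.
  \end{align*}
  We set $\Omega := \min\{t - r, r'\}$, $v := y$, and
  $Q := \max\{0,\Omega\}$. Then, $w \in Z$ holds if and only if
  $r(w) = 0$ and $r'(w,t,y) > 0$ for all $t \in (0,1]$ and all~$y$.

  In the optimistic case, this says that $x \in X$,
  $\bar y \in S(x)$, $G(x,\bar y) \ge 0$, and $F(x,\bar y) \le \tau$,
  which proves the claim. In the pessimistic case, it says that
  $x \in X$, that $\bar y \in Y(x)$, and that all $y \in Y(x)$ with
  $f(x,y) \le f(x,\bar y)$ satisfy $G(x,y) \ge 0$ and
  $F(x,y) \le \tau$. These~$y$ include the non-empty set $S(x)$, so
  $\Fpc(x) \le \tau$ follows. Conversely, if $x \in X$ and
  $\Fpc(x) \le \tau$, any $\bar y \in S(x)$ gives a point in~$Z$.

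  For a polynomial problem, $\Omega$ is evaluated by polynomially many
  additions, multiplications, maxima, and minima. Since all monomials
  take values in $[0,1]$, all intermediate results have bounds of
  polynomial encoding length. We introduce a variable for each of them.
  A relation $s = \max\{s',s''\}$ is expressed by $(s-s')(s-s'') = 0$,
  $s \ge s'$, and $s \ge s''$, and minima are treated analogously. We
  add $\Omega \le 0$, turn all inequalities into equations using
  bounded slack variables, and scale all new variables to $[0,1]$. Let
  $v$ consist of $y$ and the new variables. We obtain integer equations
  of degree at most two that are solvable for given $(w,t,y)$ if and
  only if $\Omega(w,t,y) \le 0$. Taking $Q$ as the sum of their squared
  residuals leaves $Z$ unchanged.
\end{proof}

Hence, $\inf\{\tau : w \in Z\}$ has the same value as the given problem
and, after projection onto~$x$, the same solutions. An optimistic
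follower can test membership in~$Z$.

\begin{theorem}
  \label{thm:general}
  The optimistic problem in which the leader chooses $w \in [0,1]^n$ to
  minimize $\tau + 2z$ and the follower solves
  \begin{equation}
    \label{eq:test}
    \max_{z,t,v} \quad zt \quad \st \quad t\,Q(w,t,v) \le 0, \quad
    (z,t,v) \in [0,1]^{2+n_v}
  \end{equation}
  is an equivalent reformulation of the given problem.
\end{theorem}

\begin{proof}
  The follower can always choose $t=0$. If $w \in Z$, he has to do so.
  Every~$z$ is then optimal, and the leader obtains~$\tau$. If
  $w \notin Z$, his optimal value is positive, which forces $z=1$, and
  the leader obtains $\tau + 2$. The claim follows from
  Lemma~\ref{lem:normal}.
\end{proof}

This test depends on ties being broken in the leader's favor. A
pessimistic follower would always answer $z=1$, and any fixed cost
on~$z$ would make him overlook small violations. The next two
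subsections resolve this difficulty.

\subsection{From Mixed-Integer Bilevel Optimization with to without
  Coupling Constraints}

Tie-breaking is a lexicographic optimization. For purely continuous and
for purely integer linear problems, lexicographic objectives can be
aggregated using weights that are valid for all right-hand sides
\cite[Lemmas~6 and~10]{SC1}. For mixed-integer problems, no such
weights exist. Indeed, consider maximizing $(y_2,-y_1)$
lexicographically subject to $y_1 \in \{0,1\}$ and
$0 \le y_2 \le \min\{x,y_1\}$. This gives $y_1 = 1$ for all $x>0$,
whereas maximizing $Wy_2 - y_1$ gives $y_1 = 0$ for $x < 1/W$.

Our remedy is to let the follower compare his options at an integer
vector that no inequality with small coefficients can distinguish from
$\xi := (x,1) \in \R^d$, where $d := n_x+1$. For an integer $H \ge 1$,
let $N := (2H)^d$ and $M := HN+1$. We consider the system
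\begin{equation}
  \label{eq:round}
  \xi = \sum_{k=1}^d \lambda_k u^k, \quad
  \|u^k\|_\infty \le N \iota_k, \quad
  \Bigl\| \sum_{j>k} \lambda_j u^j \Bigr\|_\infty
  \le \frac{\lambda_k}{2H}
  \quad \text{for all } k \in [d]
\end{equation}
in the variables $u^k \in \Z^d$, $\lambda_k \in [0,1]$, and
$\iota_k \in \{0,1\}$, where $[d] := \{1,\dots,d\}$. With a solution,
we associate
\begin{equation*}
  \nu := \sum_{k=1}^d \iota_k
  \quad \text{and} \quad
  p := \sum_{k=1}^d M^{d-k} u^k.
\end{equation*}
Note that $p \in \Z^d$ and $\|p\|_\infty \le M^d$.

\begin{lemma}
  \label{lem:round}
  System~\eqref{eq:round} is solvable for every $x \in [0,1]^{n_x}$.
  Every solution with minimal~$\nu$ satisfies
  \begin{equation*}
    \sgn(a^\top p) = \sgn(a^\top \xi)
    \quad \text{for all } a \in \Z^d \text{ with } \|a\|_1 \le H.
  \end{equation*}
\end{lemma}

\begin{proof}
  Solvability is shown as in~\cite{FT}. Let $r^1 := \xi$ and
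  $r^{k+1} := r^k - \lambda_k u^k$, where $\lambda_k$ and $u^k$ are
  chosen as follows. If $r^k = 0$, both are zero. Otherwise, let
  $s := \|r^k\|_\infty$. By Dirichlet's approximation theorem, there
  are $q \in [N]$ and $u^k \in \Z^d$ with
  $\|q r^k/s - u^k\|_\infty \le 1/(2H)$, and we set $\lambda_k := s/q$.
  Then, $\|u^k\|_\infty \le q \le N$ and
  $\|r^{k+1}\|_\infty \le \lambda_k/(2H) \le s$. In particular, all
  $\lambda_k$ are at most~$1$. If $r^k_i \in \{0,s,-s\}$, then
  $q r^k_i/s$ is an integer and thus equals~$u^k_i$, so that
  $r^{k+1}_i = 0$. Hence, the support of a non-zero $r^k$ shrinks
  strictly, which gives $r^{d+1} = 0$. We obtain a solution with
  $\iota_k = 1$ for all~$k$.

  Now consider a solution with minimal~$\nu$. If $u^k \neq 0$, then
  $\lambda_k > 0$, since we could otherwise set $u^k$ and $\iota_k$ to
  zero. Let $a$ be given. If $a^\top u^k = 0$ for all~$k$, both signs
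  are zero. Otherwise, let $k$ be the first index with
  $a^\top u^k \neq 0$. Then, $|a^\top u^k| \ge 1$ and $\lambda_k>0$
  hold, and we have
  \begin{equation*}
    \Bigl| \sum_{j>k} \lambda_j a^\top u^j \Bigr| \le \frac{\lambda_k}{2},
    \qquad
    \Bigl| \sum_{j>k} M^{d-j} a^\top u^j \Bigr|
    \le HN \, \frac{M^{d-k}-1}{M-1} < M^{d-k}.
  \end{equation*}
  Thus, $a^\top \xi$ and $a^\top p$ both have the sign of $a^\top u^k$.
\end{proof}

\begin{proposition}
  \label{prop:lex}
  Let $Y(x)$ be given by mixed-integer linear constraints and let
  $f^1,\dots,f^J$ be rational vectors. In polynomial time, one can
  construct a mixed-integer linear follower's problem with a single
  objective function, whose variables include~$y$, with the following
  property. For every $x \in [0,1]^{n_x}$ with $Y(x) \neq \emptyset$,
  it is solvable, and in each of its optimal solutions, $y$~minimizes
  $((f^1)^\top y, \dots, (f^J)^\top y)$ lexicographically over $Y(x)$.
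\end{proposition}

\begin{proof}
  We may assume that all data are integer. Let $\alpha$ be one plus the
  sum of the absolute values of all coefficients in the constraints of
  $Y(x)$, and let $B := n_y!\,\alpha^{n_y}$. A \emph{rule} is a pair
  $(\Lambda,\Delta) \in \Z^{n_y \times d} \times [B]$ with
  $|\Lambda_{ij}| \le B$ for all $i,j$. It is feasible at~$x$ if its
  output $\Lambda\xi/\Delta$ lies in $Y(x)$.

  Some lexicographic minimizer over $Y(x)$ is the output of a rule. To
  see this, fix the binary part of any lexicographic minimizer. The
  minimizers in the remaining polytope form a face, which contains a
  vertex. This vertex solves a regular system of tight inequalities.
  The right-hand side of this system is linear in~$\xi$, and all its
  coefficients are integers of absolute value at most~$\alpha$.
  Cramer's rule gives $\Delta$ and the rows of~$\Lambda$ for the
  continuous variables. For a binary variable~$y_i$, we take the row
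  $(0,\dots,0,\Delta y_i)$.

  Let $H := 2dB^2 \max\{1, \|f^1\|_1, \dots, \|f^J\|_1\}$,
  $U := HM^d$, and $W := 2UB^2+1$. The new follower solves
  \begin{equation}
    \label{eq:lex}
    \begin{aligned}
      \min \quad & W^J \nu + \sum_{j=1}^J W^{J-j} s_j\\
      \st \quad & \eqref{eq:round}, \quad
      (\Lambda,\Delta) \text{ is a rule}, \quad
      \Delta y = \Lambda \xi, \quad y \in Y(x),\\
      & \Delta s_j = (f^j)^\top \Lambda p, \quad |s_j| \le U
      \quad \text{for all } j \in [J].
    \end{aligned}
  \end{equation}
  Every product of variables in \eqref{eq:round} and \eqref{eq:lex}
  multiplies a bounded integer variable of the follower by another
  bounded variable. We expand the former in binary and linearize the
  resulting products exactly by McCormick inequalities. All constants
  have polynomial encoding length, so this takes polynomial time.

  The bounds on~$s_j$ are implied by the other constraints. Hence,
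  every solution to~\eqref{eq:round} can be combined with every rule
  that is feasible at~$x$. In particular, \eqref{eq:lex} is feasible
  and, by compactness, solvable. The numbers $\nu,s_1,\dots,s_J$ are
  rational with denominators at most~$B$, so two different values of
  one of them differ by at least $B^{-2}$. Because
  $2U(1 + W + \dots + W^{i-1}) < B^{-2}W^i$ for all~$i$, an optimal
  solution minimizes $(\nu,s_1,\dots,s_J)$ lexicographically. Thus,
  $\nu$ is minimal and Lemma~\ref{lem:round} applies to~$p$.

  Let $(\Lambda',\Delta')$ be another rule that is feasible at~$x$. Let
  $y'$ be its output and let $s'$ be its values for the same~$p$. The
  integer vector $a := (\Delta'\Lambda - \Delta\Lambda')^\top f^j$
  satisfies $\|a\|_1 \le H$, which gives
  \begin{equation*}
    \sgn(s_j - s'_j) = \sgn(a^\top p) = \sgn(a^\top \xi)
    = \sgn\bigl((f^j)^\top y - (f^j)^\top y'\bigr).
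  \end{equation*}
  Hence, $y$ is lexicographically at least as good as~$y'$. Since $y'$
  can be chosen as a lexicographic minimizer, the claim follows.
\end{proof}

\begin{theorem}
  \label{thm:milp}
  Let Problem~\eqref{eq:opt} or~\eqref{eq:pess} be mixed-integer
  linear. In polynomial time, one can construct a mixed-integer linear
  follower's problem with a variable~$\vartheta$ so that, for every
  $x \in X$, the problem is solvable and all of its optimal solutions
  satisfy
  \begin{equation*}
    \vartheta = \min\{F_\bullet(x), 2\}.
  \end{equation*}
  In particular, minimizing $\vartheta$ over $x \in X$ is an equivalent
  reformulation, both as an optimistic and as a pessimistic problem
  without coupling constraints.
\end{theorem}

\begin{proof}
  We first describe a lexicographic follower. He chooses~$y$ subject to
  its bounds and integrality constraints as well as
  $e,\chi \in \{0,1\}$ and $\vartheta \in [0,2]$ with
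  \begin{equation*}
    e = 0 \implies g(x,y) \ge 0, \qquad
    \vartheta \ge 2e, \qquad \vartheta \ge 2\chi, \qquad
    |\vartheta - F(x,y)| \le 2(e+\chi).
  \end{equation*}
  Such implications can be written as linear inequalities because all
  variables are bounded. We have $\vartheta = F(x,y)$ if $e=\chi=0$ and
  $\vartheta = 2$ otherwise.

  In the optimistic case, we add $\chi = 0 \implies G(x,y) \ge 0$ and
  minimize $(e,f,\chi,F)$ lexicographically. In the pessimistic case,
  we add $z \in \{0,1\}^m$ and $t$ with
  \begin{equation*}
    0 \le t \le \chi = \sum_{i=1}^m z_i, \qquad
    z_i = 1 \implies G_i(x,y) \le -t \quad \text{for all } i \in [m]
  \end{equation*}
  and minimize $(e,f,-t,\chi,-F)$ lexicographically.

  In both cases, the added constraints can be satisfied for every~$y$.
  Hence, the problem is always feasible. If $Y(x) = \emptyset$, then
  $e=1$ and $\vartheta=2$. Otherwise, the first two objectives enforce
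  $e=0$ and leave exactly the points $y \in S(x)$.

  In the optimistic case, the follower then chooses $\chi=0$ if and
  only if some $y \in S(x)$ satisfies the coupling constraints, and he
  minimizes $F$ over these points. In the pessimistic case, $t>0$ is
  attainable if and only if some $y \in S(x)$ violates a coupling
  constraint, and $t>0$ forces $\chi=1$. If there is no such~$y$, he
  chooses $t=\chi=0$ and maximizes $F$ over $S(x)$. Thus,
  $\vartheta = \min\{F_\bullet(x),2\}$ always holds. It remains to drop
  the objective terms that only depend on~$x$ and to apply
  Proposition~\ref{prop:lex}.
\end{proof}

\subsection{From Polynomial to Pessimistic Bilevel Optimization
  without Any Constraints}

We now consider a polynomial problem, and we let $Q$ be the polynomial
and $Z$ the set from Lemma~\ref{lem:normal}. The set~$Z$ need not be
closed. We first write it as a union of compact sets, indexed by a
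number $\varepsilon>0$ that the leader announces. Afterward, we
construct a follower who charges a penalty adapted to~$\varepsilon$.

Both steps rely on quantifier elimination
\cite[Theorem~14.16]{BPR}, which we use in the following form. Call a
prenex first-order formula over the reals \emph{admissible} if it has
at most three quantifier blocks and only contains integer polynomials
of degree at most four. There is an absolute constant~$c$ so that every
admissible formula of encoding length $L \ge 2$ is equivalent to a
quantifier-free one whose integer polynomials have degree at most
$D := 2^{L^c}$ and coefficients of absolute value at most~$2^D$. The
next lemma is a standard consequence, cf.~\cite{Solerno}, and we prove
the version that we need.

\begin{lemma}
  \label{lem:loja}
  For an admissible formula $\Phi(w;s,\mu)$ of length~$L$, one can
  compute an integer $k \ge 1$ that is polynomially bounded in~$L$ and
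  has the following property. Fix~$w$ and suppose that
  \begin{equation*}
    \mu^*(s) := \inf\{\mu \ge 0 : \Phi(w;s,\mu)\} \in [0,+\infty]
  \end{equation*}
  is positive and non-decreasing on $(0,1]$. Then, there is $\gamma>0$
  with $\mu^*(s) \ge \gamma s^{2^k}$ on $(0,1]$. If $\Phi$ has no
  parameter~$w$, then $\mu^*(s) \ge (s/2)^{2^k}$ holds on $(0,1]$.
\end{lemma}

\begin{proof}
  Choose $k$ minimal with $2^k \ge 4D(D+1)$. We eliminate the
  quantifiers and substitute~$w$. Let $\mathcal{R}$ be the finite set
  of non-zero polynomials in $(s,\mu)$ that remain. For
  $R \in \mathcal{R}$, let $\|R\|$ be the sum of the absolute values of
  its coefficients. Choose $\beta \in (0,1/2]$ so that
  $2\beta\|R\| \le |r|$ for all $R \in \mathcal{R}$ and all non-zero
  coefficients~$r$ of~$R$. If there is no parameter, the coefficients
  are integers and $\|R\| \le (D+1)^2 2^D$, so we can take
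  $\beta = 2^{-4D}$.

  We claim that $\mu^*(s) \ge \beta s^D$ for $s \in (0,\beta]$, and we
  may assume $\mu^*(s) \le 1$. Since $\mu^*(s)>0$, the point
  $(s,\mu^*(s))$ lies on the boundary of the set defined by~$\Phi$.
  Hence, some $R \in \mathcal{R}$ vanishes there. Factoring out lowest
  powers gives
  \begin{equation*}
    R(s,\mu) = \mu^j \bigl( s^i (r + sR_1(s)) + \mu R_2(s,\mu) \bigr)
  \end{equation*}
  with $r \neq 0$, $i \le D$, and $|R_1|, |R_2| \le \|R\|$ on
  $[0,1]^2$. It follows that $\mu^*(s)\|R\| \ge s^D |r|/2$, which
  proves the claim.

  By monotonicity, $\mu^*(s) \ge \mu^*(\beta s) \ge \beta^{D+1}s^D$
  holds for all $s \in (0,1]$. Both statements now follow from the
  choice of~$k$.
\end{proof}

The exponent $2^k$ is too large to appear as a degree. We replace it by
the quartic
\begin{equation*}
  E_k(a) := \sum_{i=1}^k (a_i - a_{i-1}^2)^2,
  \qquad a = (a_0,\dots,a_k) \in [0,1]^{k+1},
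\end{equation*}
which vanishes if and only if $a_i = a_0^{2^i}$ for all~$i$. From
$|a_i - a_0^{2^i}| \le \sqrt{E_k(a)} + 2|a_{i-1} - a_0^{2^{i-1}}|$, we
obtain $|a_k - a_0^{2^k}| \le 2^k\sqrt{E_k(a)}$ and thus
\begin{equation}
  \label{eq:chain}
  a_k^2 \le 2a_0^{2^k} + 2 \cdot 4^k E_k(a).
\end{equation}
Let $k$ be the integer that Lemma~\ref{lem:loja} gives for the formula
\begin{equation}
  \label{eq:formula}
  \exists\, t \in [s,1],\ v \in [0,1]^{n_v} : \quad Q(w,t,v) \le \mu.
\end{equation}
We define
\begin{equation*}
  \Psi(w,\varepsilon,a,v) := \varepsilon a_k^2 - Q(w,a_0,v) - E_k(a),
  \qquad
  \Gamma(w,\varepsilon) := \max_{a,v} \Psi(w,\varepsilon,a,v),
\end{equation*}
where the maximum is taken over the unit cube. Since this cube does not
depend on $(w,\varepsilon)$, the function $\Gamma$ is continuous.

\begin{lemma}
  \label{lem:cert}
  A point $w \in [0,1]^n$ lies in~$Z$ if and only if
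  $\Gamma(w,\varepsilon) \le 0$ for some $\varepsilon \in (0,1]$.
\end{lemma}

\begin{proof}
  Let $w \in Z$. For Formula~\eqref{eq:formula}, $\mu^*(s)$ is the
  minimum of $Q(w,\cdot,\cdot)$ over $[s,1] \times [0,1]^{n_v}$. It is
  positive and non-decreasing in $s \in (0,1]$. Lemma~\ref{lem:loja}
  thus gives $\gamma>0$ with $Q(w,t,v) \ge \gamma t^{2^k}$ for all $t$
  and~$v$. For $\varepsilon := \min\{\gamma, 4^{-k}\}/2$,
  Inequality~\eqref{eq:chain} implies $\Gamma(w,\varepsilon) \le 0$.

  If $w \notin Z$, there are $t>0$ and $v$ with $Q(w,t,v)=0$. Choosing
  $a_i = t^{2^i}$ shows that $\Gamma(w,\varepsilon) > 0$ for all
  $\varepsilon>0$.
\end{proof}

Next, let $\delta(w) \in [0,1]$ be the distance of $w \in [0,1]^n$
to~$Z$ in the maximum norm, with $\delta \equiv 1$ if $Z = \emptyset$.

\begin{lemma}
  \label{lem:error}
  One can compute a polynomially bounded integer $\ell \ge 1$ so that
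  \begin{equation*}
    \Gamma(w,\varepsilon) \ge (\varepsilon\,\delta(w)/2)^{2^\ell}
    \quad \text{whenever } \varepsilon \in (0,1]
    \text{ and } \delta(w)>0.
  \end{equation*}
\end{lemma}

\begin{proof}
  Let $\Phi(s,\mu)$ be the formula
  \begin{multline*}
    \exists\, (w,\varepsilon)\ \forall\, (a,v,w')\ \exists\, (t',v'):
    \quad \varepsilon \ge s
    \ \wedge\ \Psi(w,\varepsilon,a,v) \le \mu\\
    \wedge\ \bigl( \|w-w'\|_\infty < s \implies
    t'>0 \wedge Q(w',t',v') = 0 \bigr),
  \end{multline*}
  in which all quantified variables range over $[0,1]$. It can be
  written as an admissible formula of polynomial length. For
  $s \in (0,1]$, the number $\mu^*(s)$ is the minimum of~$\Gamma$ over
  the compact set
  $\{(w,\varepsilon) : \varepsilon \ge s,\ \delta(w) \ge s\}$, on which
  $\Gamma$ is positive by Lemma~\ref{lem:cert}. Hence, $\mu^*$ is
  positive and non-decreasing. The claim follows from the
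  parameter-free part of Lemma~\ref{lem:loja} with
  $s = \varepsilon\,\delta(w)$.
\end{proof}

We can now state the reformulation. The leader chooses $w$,
$\varepsilon$, and $\eta = (\eta_0,\dots,\eta_\ell)$. The follower
chooses $a$, $v$, $b = (b_0,\dots,b_\ell)$, and
$\sigma = (\sigma_0,\dots,\sigma_\ell)$. All variables range over
$[0,1]$, and there are no other constraints. The follower maximizes
\begin{equation}
  \label{eq:cube}
  \Bigl[ b_0 \Psi(w,\varepsilon,a,v) - E_\ell(b) - \eta_\ell b_\ell^2 \Bigr]
  + \sigma_0 \Bigl( \eta_0 - \frac{\varepsilon}{2} \Bigr)
  + \sum_{i=1}^\ell \sigma_i (\eta_i - \eta_{i-1}^2).
\end{equation}
Let $P(w,\varepsilon,\eta) \ge 0$ be the maximum of
$4b_0 + \sum_i \sigma_i$ over his optimal solutions. The leader
minimizes $\tau + 2P(w,\varepsilon,\eta)$.

The variables~$\sigma$ exploit pessimism to enforce strict
inequalities, which make $\varepsilon$ positive and $\eta_\ell$ tiny.
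For such an~$\eta_\ell$, the term in brackets turns even a very small
positive value of~$\Gamma$ into a large response~$b_0$.

\begin{proposition}
  \label{prop:penalty}
  If $w \in Z$, then $P(w,\varepsilon,\eta) = 0$ for some
  $(\varepsilon,\eta)$. If $w \notin Z$, then $P(w,\varepsilon,\eta)>0$
  and $P(w,\varepsilon,\eta) \ge \delta(w)$ for all
  $(\varepsilon,\eta)$.
\end{proposition}

\begin{proof}
  The follower optimizes the term in brackets and each~$\sigma_i$
  separately. If
  \begin{equation}
    \label{eq:strict}
    \eta_0 < \varepsilon/2
    \quad \text{and} \quad
    \eta_i < \eta_{i-1}^2 \ \text{ for all } i \in [\ell],
  \end{equation}
  all his optimal solutions have $\sigma=0$. Otherwise, one of them has
  $\sigma_i=1$ for some~$i$, and $P \ge 1$ holds.

  Let $w \in Z$. We choose $\varepsilon>0$ with
  $\Gamma(w,\varepsilon) \le 0$ by Lemma~\ref{lem:cert} and then a
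  positive vector~$\eta$ satisfying~\eqref{eq:strict}. All three terms
  in the brackets are non-positive, and they vanish for $b=0$. Hence,
  every optimal solution satisfies $E_\ell(b)=0$ and $b_\ell=0$. This
  implies $b_0=0$ and thus $P=0$.

  Let $w \notin Z$. We may assume~\eqref{eq:strict}. With
  $q := 2^\ell$, this implies $\varepsilon>0$ and
  $\eta_\ell \le (\varepsilon/2)^q$. By Lemma~\ref{lem:cert},
  $\Gamma := \Gamma(w,\varepsilon)$ is positive. For any
  $\beta \in [0,1]$, the follower can maximize~$\Psi$ and choose
  $b_i = \beta^{2^i}$, for which the term in brackets equals
  $\beta\Gamma - \eta_\ell\beta^{2q}$. On the other hand, this term
  never exceeds $b_0\Gamma$. Every optimal solution therefore satisfies
  \begin{equation*}
    b_0 \ge \beta - \eta_\ell \beta^{2q}/\Gamma
    \quad \text{for all } \beta \in [0,1].
  \end{equation*}
  A small $\beta>0$ shows that $b_0>0$. If $\delta := \delta(w)$ is
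  positive, Lemma~\ref{lem:error} gives
  $\Gamma \ge \eta_\ell\delta^q$. For $\beta = \delta/2$, we obtain
  $b_0 \ge \delta/2 - (\delta/4)^q \ge \delta/4$ and thus
  $P \ge \delta$.
\end{proof}

\begin{theorem}
  \label{thm:poly}
  Let Problem~\eqref{eq:opt} or~\eqref{eq:pess} be polynomial. In
  polynomial time, one can construct an equivalent reformulation as a
  pessimistic problem in which both feasible sets are unit cubes, the
  leader's objective function is linear, and the follower's objective
  function is a polynomial of degree at most five.

  Moreover, if the given problem is feasible and $\omega>0$, the
  $x$-part of every $\omega$-optimal solution to the reformulation has
  maximum-norm distance at most $2\omega$ to a feasible and
  $2\omega$-optimal solution to the given problem.
\end{theorem}

\begin{proof}
  The polynomial~\eqref{eq:cube} has degree at most five and can be
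  written down in polynomial time. If the given problem is infeasible,
  then $Z = \emptyset$, and Proposition~\ref{prop:penalty} gives
  $\tau + 2P \ge 2$ everywhere.

  Otherwise, let $\tau^* := \inf\{\tau : w \in Z\}$. Every decision of
  the new leader satisfies
  \begin{equation}
    \label{eq:sandwich}
    \tau^* \le \tau + \delta(w) \le \tau + P \le \tau + 2P.
  \end{equation}
  Every $w \in Z$ can be extended to a decision with $P=0$. Hence, the
  new infimum is~$\tau^*$, and every minimizer of~$\tau$ over~$Z$
  extends to a solution. Conversely, a solution satisfies
  \eqref{eq:sandwich} with equality throughout. It thus has $P=0$ and
  $\tau=\tau^*$, and $P=0$ implies $w \in Z$. The equivalence now
  follows from Lemma~\ref{lem:normal}.

  Finally, if $\tau + 2P \le \tau^* + \omega$, then \eqref{eq:sandwich}
  gives $P \le \omega$. There is $w' = (x',\bar y',\tau') \in Z$ with
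  $\|w'-w\|_\infty \le P + \omega \le 2\omega$, and it satisfies
  $F_\bullet(x') \le \tau' \le \tau + P + \omega \le \tau^* + 2\omega$.
\end{proof}

The theorem has no optimistic counterpart. For a follower over a fixed
cube, the graph of~$S$ is compact. The optimistic problem then always
has a solution, whereas the given problem may have none.

\section{Smooth Problems without a Pessimistic Reformulation}

We finally show that smoothness and convexity cannot replace the
algebraic structure used so far. Let
$\rho(s) := \int_0^s e^{-1/u}\,\mathrm{d}u$ for $s>0$ and
$\rho(s) := 0$ otherwise. This function is smooth, convex, and positive
exactly for $s>0$. The follower minimizes
\begin{equation*}
  f(x,y) := \sum_{k=1}^\infty 2^{-k!} \sin^2(\pi k!\,x)\,\rho(y - 1/k)
\end{equation*}
over $y \in [0,1]$. On the unit square, the derivatives of order~$j$ of
the $k$-th term are $O((k!)^j 2^{-k!})$. Hence, $f$ is of
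class~$C^\infty$. It is also convex in~$y$.

Let $\mathcal{K}$ be the space of non-empty compact subsets of
$[0,1/2]$ with the Hausdorff metric and let $x_0 := 1/\sqrt{2}$. For
$K \in \mathcal{K}$, we consider the pessimistic problem
\begin{equation}
  \label{eq:smooth}
  \min_{x \in K \cup \{x_0\}} \quad \rho(x - 1/2)
  \quad \st \quad y \le 0 \ \text{ for all } y \in S(x).
\end{equation}

\begin{lemma}
  \label{lem:irrational}
  The set of globally optimal solutions to~\eqref{eq:smooth} is
  $\{x_0\}$ if $K \subseteq \Q$ and $K \setminus \Q$ otherwise. In
  particular, the problem is always solvable.
\end{lemma}

\begin{proof}
  Since $f \ge 0$ and $f(x,0)=0$, we have $S(x) = \{y : f(x,y)=0\}$. If
  $x$ is irrational, no sine vanishes, and $S(x) = \{0\}$. If $x$ is
  rational with denominator~$q$, all terms with $k \ge q$ vanish, and
  $1/q \in S(x)$. Thus, the coupling constraint holds if and only if
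  $x$ is irrational. The leader's objective function is zero on~$K$ and
  positive at~$x_0$.
\end{proof}

An impossibility result has to restrict how a reformulation depends on
the data, since one could otherwise solve the problem first. We only
require Borel measurability. This property is preserved under
compositions, pointwise limits, and countably many Borel case
distinctions, and it places no bound on the size of the reformulation.

A pessimistic problem without coupling constraints is a triple
$\Pi = (T,F,f)$. Here, $T = \{(x,y) : x \in X,\ y \in Y(x)\}$ is a
non-empty compact subset of $[0,1]^{n_x} \times [0,1]^{n_y}$, and $F$
and $f$ are continuous functions on this cube. We use the Hausdorff
metric and the supremum norm, and we let $\mathcal{P}$ be the disjoint
union of these spaces over all dimensions. Likewise, $\mathcal{X}$ is
the disjoint union of all unit cubes. The spaces $\mathcal{K}$,
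$\mathcal{P}$, and $\mathcal{X}$ are Polish. We denote the pessimistic
objective value by $\Fp(\Pi,x)$, which is $+\infty$ if
$x \notin \proj_x(T)$.

\begin{lemma}
  \label{lem:borel}
  The set
  $\mathcal{O} := \{(\Pi,x) \in \mathcal{P} \times \mathcal{X} :
  x \text{ is globally optimal for } \Pi\}$
  is Borel.
\end{lemma}

\begin{proof}
  We fix the dimensions and $\alpha \in \R$. We claim that
  $\Fp(\Pi,x) < \alpha$ holds if and only if there are rational numbers
  $\beta<\alpha$ and $r$ so that
  \begin{enumerate}
  \item[(i)] some $y$ satisfies $(x,y) \in T$ and $f(x,y) \le r$, and
  \item[(ii)] no $y$ satisfies $(x,y) \in T$, $f(x,y) \le r$, and
    $F(x,y) \ge \beta$.
  \end{enumerate}
  These conditions imply that $S(x)$ is non-empty and that
  $F(x,\cdot) < \beta$ on $S(x)$. Conversely, choose a rational
  $\beta \in (\Fp(\Pi,x), \alpha)$. The compact set
  $\{y : (x,y) \in T,\ F(x,y) \ge \beta\}$ does not meet $S(x)$. The
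  minimum of $f(x,\cdot)$ over it therefore exceeds the follower's
  optimal value, and any rational~$r$ strictly in between will do.

  The projection of a closed set along a compact factor is closed.
  Hence, (i) defines a closed and (ii) an open set of pairs $(\Pi,x)$.
  It follows that $\{(\Pi,x) : \Fp(\Pi,x) < \alpha\}$ is a countable
  union of closed sets. The same then holds for its projection
  $\{\Pi : \inf_x \Fp(\Pi,x) < \alpha\}$. Thus, the objective value and
  the optimal value are Borel functions, and $\mathcal{O}$ is the set
  on which they agree.
\end{proof}

A subset of a Polish space is called analytic if it is the projection
of a Borel subset of its product with another Polish space. By a
theorem of Hurewicz, the set $\{K \in \mathcal{K} : K \subseteq \Q\}$
is complete co-analytic and, in particular, not analytic; see
\cite[Section~27.B]{Kechris}.

\begin{theorem}
  \label{thm:smooth}
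  There are no Borel maps $R \colon \mathcal{K} \to \mathcal{P}$ and
  $\varphi \colon \mathcal{K} \times \mathcal{X} \to [0,1]$ so that,
  for every $K \in \mathcal{K}$, the problem $R(K)$ is solvable and
  $\varphi(K,\cdot)$ maps all of its globally optimal solutions to
  globally optimal solutions to~\eqref{eq:smooth}. In particular, no
  Borel map assigns to each problem~\eqref{eq:smooth} an equivalent
  pessimistic reformulation without coupling constraints.
\end{theorem}

\begin{proof}
  If such maps exist, Lemma~\ref{lem:irrational} yields
  \begin{equation*}
    \{K \in \mathcal{K} : K \subseteq \Q\}
    = \proj_K \bigl( \{(K,x') : (R(K),x') \in \mathcal{O},\
    \varphi(K,x') = x_0\} \bigr).
  \end{equation*}
  By Lemma~\ref{lem:borel}, the right-hand side is analytic. This
  contradicts the theorem of Hurewicz.
\end{proof}

Nothing changes if sets are described by inequalities. On the output
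side, the map $g \mapsto \{g \ge 0\}$ is upper semicontinuous and hence
Borel. On the input side, let $(I_j)_j$ enumerate the open intervals
with rational endpoints. Let $\psi_j \ge 0$ be smooth and positive
exactly on~$I_j$, with all derivatives up to order~$j$ bounded
by~$2^{-j}$. If $-h$ is the sum of those $\psi_j$ for which $I_j$
misses $K \cup \{x_0\}$, then $h$ is smooth, depends on~$K$ in a Borel
way, and satisfies $\{h \ge 0\} = K \cup \{x_0\}$.

The reformulation in Theorem~\ref{thm:general} depends continuously on
the defining functions. Consequently, there is also no Borel map that
reformulates all optimistic problems without coupling constraints as
pessimistic ones. This is the last step of the chain in~\cite{HLST2},
and it is the only one that fails for continuous data.

We stress that Theorem~\ref{thm:smooth} uses the bounds in our standing
assumption. With an unbounded variable $u \ge 0$, the follower
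in~\eqref{eq:test} could avoid ties in~$z$ by maximizing $z$ subject to
the additional constraint $z \le tu$. His solution set is then no
longer compact.

\section{Conclusion}

The equivalence of the four bilevel models does not depend on
linearity, convexity, or the continuity of the follower's response. It
holds, with polynomial-time reformulations, for all bounded
mixed-integer linear problems and for all bounded polynomial problems.
In both classes, an exact global method for pessimistic problems
without coupling constraints thus solves all four models. For smooth
data, this model is strictly weaker than the other three, including the
optimistic model without coupling constraints.

Our reformulations are structural results and are not designed for
floating-point computations. The mixed-integer one contains
exponentially large coefficients. The polynomial one relies on repeated
squaring, which is known to make bilevel problems numerically
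ill-behaved~\cite{BBST}. We leave open whether better conditioned
reformulations exist, and whether the pointwise statement of
Theorem~\ref{thm:milp} extends to polynomial problems.

\end{document}
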